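# Modest cognitive costs set an exact welfare limit for public norms and determine when punishment is productive

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of costly punishment is usually judged by comparing a few chosen norms. Here we compare the best norm that punishes with the best norm that does not. We study the helping game in an infinite, well-mixed population with long-run average payoffs. We allow every norm with finitely many public reputations, and we charge conditional strategies a fixed cognitive cost. We derive explicit upper limits on equilibrium welfare with and without punishment. Both limits are approached by evolutionarily stable populations, provided that cognitive costs do not exceed the cost of helping and that perception errors leave actions statistically distinguishable. This gives an exact condition for productive punishment. In particular, if punishers and other conditional players pay the same cognitive cost, punishment is productive whenever positive welfare is attainable at all, however expensive the act of punishing. The gain is always smaller than the cognitive cost.

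## Significance Statement

Someone must pay attention if freeloaders are to be kept out, and attention is costly. We calculate how much long-run welfare a large society with freely available public reputations must give up for this reason, when the cost of attention is modest. Punishment can reduce the loss because it lets fewer attentive individuals protect more unconditional cooperators. Its value comes from the threat, which seldom has to be carried out.

# 1 Introduction

Punishment can deter freeloading, but it destroys resources on both sides (Sigmund, 2007). Where reputations are available there is a cheaper sanction, the refusal to help. Ohtsuki et al. (2009) compared the two under binary reputations and found that punishment gives the most efficient stable norm only in a narrow parameter region. The region widens when defection is hard to detect (Murase, 2024) or reputations are sometimes unavailable (Kim & Murase, 2025), and exact stability conditions for binary norms are known (Glynatsi et al., 2025). These studies concern uniform populations, very few reputations, and free cognition. Kim and Murase (2025) describe the general question of when punishment is effective as open.

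Sasaki and Uchida (2026) approached the question through mixed populations. Their integrated strong reciprocity (ISR) adds punishment to a combination of upstream and downstream reciprocity (Sasaki et al., 2024). ISR coexists with defectors, who shield it from unconditional cooperators, and the coexistence survives a cognitive cost on conditional behavior (Imhof et al., 2005). They call punishment *productive* when it raises welfare above that of the same norm with punishment removed. This leaves open whether a different norm could do better still without punishing. Folk theorems for community enforcement do range over rich reputation systems (Kandori, 1992; Clark et al., 2021), but they treat conditional behavior as free.

We keep the cognitive cost and the mixed populations of Sasaki and Uchida, and remove the restriction to a particular norm. We ask three questions. First, what is the highest welfare that any norm can make evolutionarily stable? Second, when does punishment raise it? Third, which strategies make up the best populations?

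For modest cognitive costs, the highest welfare is given by the root of a quadratic equation. It depends on neither the cost of punishing nor the rate of perception errors. The mechanism is related to Becker's (1968) observation that severe sanctions economize on detection, and to work on specialized enforcers (Acemoglu & Wolitzky, 2020). Here, however, enforcers are neither appointed nor paid. Selection must hold them at the right frequency against every cheaper strategy.

# 2 Results

## 2.1 Game structure

In each round, every member of an infinite population acts once as a donor and once as a recipient, with independent random partners. A donor has three actions:

- **Help:** pay $c$ and give $b$, where $b>c>0$.
- **Refuse:** pay and give nothing.
- **Punish:** pay $\gamma>0$ and impose a loss $\beta>0$.

Action $a$ is perceived as action $o$ with probability $E_{ao}$. We call actions *distinguishable* if the matrix $E$ is invertible. This holds, for example, for symmetric errors at any rate below $2/3$.

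**Norms and strategies.** A *norm* consists of a finite set of public reputations and a possibly random updating rule. An individual's next reputation may depend on her present reputation, those of her two partners, and the perceived actions in her two encounters. A *strategy* is any map from the donor's and recipient's reputations to an action. Since a reputation can record whether its holder was just helped, ISR is included.

**Cognitive costs.** The constant strategies ALLC (help), ALLD (refuse), and ALLP (punish) carry no cognitive cost. A non-constant strategy that never punishes is a *discriminator* and pays $d>0$ per round. Any other non-constant strategy is a *punisher* and pays $d_P\ge d$. Sasaki and Uchida (2026) use a single cost for conditional strategies, which corresponds to $d_P=d$.

Payoffs $P_\sigma$ are averages per round in a steady state of the reputations (Section 4), net of cognitive costs. *Welfare* is the population average $\bar P$. A population with a steady state is an *equilibrium* if no strategy earns more than $\bar P$.

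## 2.2 Payoffs and the welfare limit

For $L\ge0$, define the strictly increasing function

$$F_\beta(L)=\frac{b-c}{b}\,L+\frac{c(b+\beta)}{b}\,\frac{L}{c+L}. \tag{1}$$

Let $L_0$ and $L_P$ solve $F_0(L_0)=d$ and $F_\beta(L_P)=d_P$. Thus $L_P$ is the positive root of

$$(b-c)L^2+\big[c(2b-c+\beta)-b\,d_P\big]L-bc\,d_P=0, \tag{2}$$

and $L_0$ is obtained by replacing $(\beta,d_P)$ with $(0,d)$. Put

$$W_0=\max\{0,\;b-c-L_0\},\qquad W^*=\max\{W_0,\;b-c-L_P\}. \tag{3}$$

**Theorem 1.** *Under every norm, every equilibrium satisfies $\bar P\le W^*$. If it contains no punishers, then $\bar P\le W_0$.*

The limit arises from two constraints. Conditional players must be numerous enough to deter ALLD. They must also earn as much as everyone else, so they have to recover their cognitive costs by withholding some help. Each such refusal saves $c$ but destroys $b$.

To first order in the cognitive costs, the resulting losses are

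$$L_0\simeq\frac{b\,d}{2b-c},\qquad L_P\simeq\frac{b\,d_P}{2b-c+\beta}. \tag{4}$$

## 2.3 Evolutionary dynamics

Following Hofbauer and Sigmund (1998), we call an equilibrium with frequencies $f^*$ *evolutionarily stable* if

$$\sum_\sigma (f^*_\sigma-f_\sigma)P_\sigma>0 \tag{5}$$

in every steady state of every sufficiently close population $f\ne f^*$. This allows arbitrary mixtures of mutants, and it implies asymptotic stability under the replicator equation $\dot f_\sigma=f_\sigma(P_\sigma-\bar P)$.

We treat two regimes together:

- The *non-punitive* regime has $(\hat\beta,\hat d,L)=(0,d,L_0)$.
- The *punitive* regime has $(\hat\beta,\hat d,L)=(\beta,d_P,L_P)$.

In each, put

$$z^*=\frac{c+L}{b+\hat\beta}. \tag{6}$$

Let $x$, $y$, and $z$ be the frequencies of ALLC, ALLD, and a conditional strategy G, which we call the *guard*.

**Theorem 2.** *Suppose that actions are distinguishable, and fix a regime with $\hat d\le c$ and $L<b-c$. For every $\eta>0$ there are a norm and a strategy* G *with the following properties, where* G *is a discriminator in the non-punitive regime and a punisher in the punitive regime.*

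*(i) Some mixture of* G *and* ALLC *is evolutionarily stable and satisfies $|z-z^*|<\eta$ and $\bar P>b-c-L-\eta$.*

*(ii) Every replicator trajectory of* ALLC, ALLD, *and* G *that starts with $x>0$ and $z\ge \hat d/(b-c)+\eta$ converges to an equilibrium of* G *and* ALLC *satisfying the same two bounds.*

Part (i) holds against all strategies available under the norm. These include antisocial punishers, and discriminators who save both $\gamma$ and the extra cognitive cost $d_P-d$. Part (ii) shows that, when cognition is cheap, a small initial share of guards suffices against ALLC and ALLD.

## 2.4 Welfare analysis

We call punishment *productive* if the supremum of evolutionarily stable welfare over all norms exceeds the corresponding supremum for populations in which nobody punishes.

**Corollary 3.** *Suppose that actions are distinguishable and $0<d\le d_P\le c$. The two suprema equal $W^*$ and $W_0$. Punishment is productive if and only if*

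$$d_P<\begin{cases}d+\dfrac{\beta c\,L_0}{b(c+L_0)}, & d<b-c,\\[3mm] (b-c)\Big(1+\dfrac{\beta c}{b^2}\Big), & d\ge b-c.\end{cases} \tag{7}$$

*If $d_P=d$, it is productive whenever $W^*>0$, for all $\beta,\gamma>0$. In every case, $W^*-W_0<d$.*

*Proof.* Theorems 1 and 2 give the suprema when they are positive. Zero welfare is attained by ALLD, which is evolutionarily stable under the norm with one reputation. We have $W^*>W_0$ exactly when $d_P<F_\beta(\min\{L_0,b-c\})$, which is Eq. (7). If $d_P=d$, then $L_P<L_0$. Finally, $F_0(L)\ge L$ on $[0,b-c]$, so $W^*-W_0<\min\{L_0,b-c\}\le d$. ∎

For example, take $b=3$, $c=1$, $\beta=1.5$, and $\gamma=0.5$, as in Fig. 1 of Sasaki and Uchida (2026), and let $d=d_P=0.1$. Their stable mixture has welfare about $0.89$, whereas $W_0\approx1.938$ and $W^*\approx1.952$. Punishment lowers the required share of guards from 35% to 23%.

When helping is barely worthwhile, punishment can be indispensable. For $b=1.2$, $c=1$, $\beta=3$, and $d=d_P=0.25$, no equilibrium without punishers has positive welfare under any norm. With punishers, stable welfare approaches $0.127$, out of a possible $b-c=0.2$.

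## 2.5 Composition and stability near the limit

The limit also determines who must be present. Call a model *pairwise* if the probabilities with which one strategy helps or punishes another do not depend on population frequencies, with ALLC and ALLD available and costs as above.

**Theorem 4.** *Suppose that $W^*>0$ and $L_0\neq L_P$, and take $z^*$ from the regime with the smaller loss.*

*(i) Along any sequence of norms and equilibria with $\bar P\to W^*$, the share of that regime's conditional class tends to $z^*$ and the share of* ALLC *tends to $1-z^*>0$. All other strategies vanish, and so does the frequency of acts of punishment.*

*(ii) The welfare of evolutionarily stable equilibria of pairwise models is bounded away from $W^*$.*

# 3 Discussion

Our first two questions are answered by Eqs. (3) and (7). Punishment can be productive even against the best alternative, and over a wide parameter range. Unlike the condition for ISR, the condition here does not involve the efficiency ratio $\beta/\gamma$. The relevant price is the cognitive cost of being able to punish. The results also limit what can be claimed. In this model, an advantage of $d$ or more over a non-punitive norm shows that the comparison norm was not the best one.

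The third question concerns diversity. Stable mixtures of conditional and unconditional cooperators are known from other models (Brandt & Sigmund, 2005). Theorem 4 shows that, generically, such a mixture is necessary for near-optimal cooperation. Unconditional cooperators are usually regarded as second-order freeloaders, yet each of them spares the population a cognitive cost. Resident defectors are dispensable, because occasional random tests can expose inattentive players in their place. The vanishing frequency of punishment agrees with the observation of Kim and Murase (2025) that useful punishment is seldom executed.

Theorem 4(ii) supports a central idea of ISR: the treatment of others should respond to the state of the population. Upstream reciprocity supplies this feedback in ISR by making reciprocators more lenient when they are common. Our norm uses the same kind of feedback but directs it at unconditional cooperators.

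The analysis has limitations. The norms in Theorem 2 use many reputations and long assessment periods, so they show what is attainable and need not resemble real institutions. The norm is given and costs nothing to maintain, which matters because costs of information transfer can undermine reciprocity (Suzuki & Kimura, 2013). Errors affect the perception of actions, but not their execution or the storage of reputations. Theorem 1 holds for all cognitive costs, but we have not determined the exact supremum when $d_P>c$. Short lifetimes and finite populations also remain open.

# 4 Materials and methods

**Steady states.** Given frequencies $f$, a steady state assigns a distribution $\nu_\sigma$ of reputations to every strategy $\sigma$, present or absent. Each $\nu_\sigma$ must be stationary when partners are drawn from the population described by $f$ and these distributions. Steady states exist by Brouwer's theorem. Where several exist, a replicator trajectory may use any of them.

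**The norm of Theorem 2.** The construction combines review periods (Radner, 1985), random tests of those who monitor (Rahman, 2012), and the feedback just described. Its parameters are a small $\alpha>0$, two continuous functions $s,r$ of $(x,y,z)$ with values in $[0,1]$, and a large integer $m$. Put

$$T=m^3,\qquad n=m^2,\qquad \rho=T^{-3}.$$

Each individual's time is divided into *terms* of $T$ rounds. Her reputation records:

- her position in the term;
- a *rank* 1, 2, or 3, intended for G, ALLC, and ALLD, respectively;
- a *score* $S\in\{-n,\dots,n\}$ and the final score $S'$ of her previous term;
- a running tally of her donors' ranks, and their empirical distribution $\hat\omega$ in her previous term;
- a *color*, green, amber, or red.

In the non-punitive regime, red is replaced by amber throughout. We evaluate $s$ and $r$ at $\hat\omega$ by taking $(z,x,y)=(\hat\omega_1,\hat\omega_2,\hat\omega_3)$.

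**The guard.** An individual is *active* if her rank is 1 or 2 and $|S|<n$. When active in rank 1, G helps green, refuses amber, and punishes red recipients. When active in rank 2, G helps. When inactive, G refuses. A player *obeys* if she does what G would do.

**Scores.** In each round an active player's score changes by $\pm1$. If G prescribes $a$ and the perceived action is $o$, the change is $+1$ with probability given by entry $o$ of

$$\tfrac12\mathbf 1+qE^{-1}(\mathbf 1-\mathbf e_a).$$

Here $\mathbf 1$ is the all-ones vector, $\mathbf e_a$ is the unit vector of $a$, and $q>0$ is small enough that all entries lie in $(0,1)$. The probability of $+1$ is therefore $1/2$ if she obeys and $1/2+q$ if she does not. An inactive player's score is frozen.

**Ranks.** At the end of a term, a player with $S=n$ is demoted from rank $i$ to rank $i+1$. Then, with probability $\rho$, any player is restored to rank 1. The score and tally are stored as $S'$ and $\hat\omega$ and reset to zero.

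**Colors.** A new color is drawn for every round:

- With probability $\alpha$ each, it is green, amber, or red regardless of the record.
- With a further probability $\alpha$, it depends on the stored score. It is then amber with probability $(1+S'/n)/2$ and otherwise green.
- With the remaining probability $1-4\alpha$, it depends on rank. Rank 1 is green. Rank 2 is amber with probability $s(\hat\omega)$ and otherwise green. Rank 3 is red with probability $r(\hat\omega)$ and otherwise amber.

Theorems 1 and 4 are proved in §§S1–S2 of the Supplementary Information, and Theorem 2 in §§S3–S7.

# Supplementary Information

## S1 The welfare limit

Fix an equilibrium. In §§S1–S2, let $x$ be the share of ALLC, $y$ the combined share of ALLD and ALLP, and $y_P$ the share of ALLP. Let $z_0$ and $z_P$ be the shares of discriminators and punishers, and $Q$ the fraction of actions that are punishments. Everyone loses $\beta y_P$ to ALLP, so it is convenient to put

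$$\ell=b-c-\bar P-\beta y_P .$$

**Equal payoffs.** Let $A_\sigma$ be the probability that a $\sigma$-player gives no help in a round, and $B_\sigma$ the probability that she receives none. Let $d_\sigma$ be her cognitive cost. Let $e_\sigma\ge0$ be her expenditure on punishing plus her losses from punishment by players other than ALLP. Every strategy present earns $\bar P$, so

$$cA_\sigma-bB_\sigma=d_\sigma+e_\sigma-\ell .$$

Since $A_\sigma,B_\sigma\ge0$ and $b>c$, the quantity $b(A_\sigma-B_\sigma)$ is at least $cA_\sigma-bB_\sigma$, and also at least $(b/c)(cA_\sigma-bB_\sigma)$. Hence

$$b(A_\sigma-B_\sigma)+\ell\ \ge\ e_\sigma+\max\Big\{d_\sigma,\ \ell+\frac bc(d_\sigma-\ell)\Big\}.$$

For ALLD and ALLP we have $A_\sigma=1$, and the left side equals $b-c+e_\sigma$.

Total help given equals total help received, so the left side has population average $\ell$. The average of $e_\sigma$ is at least $\gamma Q$. It follows that $\ell\ge0$ and

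$$\ell\ \ge\ (b-c)y+\Big[\ell+\frac bc(d-\ell)\Big]z_0+\Big[\ell+\frac bc(d_P-\ell)\Big]z_P+\gamma Q. \tag{S1}$$

**Deterrence.** ALLD earns at least $bx-\beta(y_P+z_P)$ and at most $\bar P$. Substituting $x=1-y-z_0-z_P$ gives

$$c+\ell\ \le\ by+bz_0+(b+\beta)z_P. \tag{S2}$$

**Combination.** Multiply Eq. (S2) by $\ell/(c+\ell)$ and combine it with Eq. (S1). By Eq. (1), the result is

$$\frac{c(b-c-\ell)}{c+\ell}\,y+\frac bc\big[d-F_0(\ell)\big]z_0+\frac bc\big[d_P-F_\beta(\ell)\big]z_P+\gamma Q\ \le\ 0. \tag{S3}$$

By Eq. (S2), $y+z_0+z_P>0$. At least one of these three shares is therefore positive and has a nonpositive coefficient in Eq. (S3). Thus $\ell\ge\min\{b-c,L_0,L_P\}$, and $\ell\ge\min\{b-c,L_0\}$ if $z_P=0$. Since $\bar P\le b-c-\ell$, Theorem 1 follows. ∎

The argument never uses how donors obtain their information. In particular, it applies to pairwise models.

## S2 Equilibria near the limit

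Let $L=\min\{L_0,L_P\}<b-c$, and take $\hat\beta$ and $\hat d$ from the corresponding regime.

**Theorem 4(i).** We have $L\le\ell\le b-c-\bar P\to L$. In Eq. (S3), the coefficient of the better conditional class tends to zero, while the other coefficients have positive limits. Hence $y$, $Q$, and the share of the worse class tend to zero.

Let $z$ be a limit point of the share of the better class. The equation $F_{\hat\beta}(L)=\hat d$ says that $L+(b/c)(\hat d-L)=L/z^*$. So Eq. (S1) gives $z\le z^*$, and Eq. (S2) gives $z\ge z^*$. This argument also applies to pairwise models.

**Theorem 4(ii).** In either regime, the equation $F_{\hat\beta}(L)=\hat d$ can be written as

$$L=\frac{bz^*\hat d}{c+(b-c)z^*}. \tag{S4}$$

Consider an evolutionarily stable equilibrium $f^*$ of a pairwise model in which ALLC is present. Apply Eq. (5) to a small increase in ALLC. Payoffs are linear in frequencies, so $f^*$ must earn more against ALLC than ALLC earns against itself:

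$$b-c(1-B_{\rm ALLC})-\sum_\sigma f^*_\sigma d_\sigma>b-c.$$

Since $\bar P=P_{\rm ALLC}\le b-c-bB_{\rm ALLC}$, we obtain $b-c-\bar P>(b/c)\sum_\sigma f^*_\sigma d_\sigma$.

If a sequence of stable pairwise equilibria had $\bar P\to W^*$, then by part (i) ALLC would eventually be present, and we would get $L\ge bz^*\hat d/c$. This contradicts Eq. (S4). ∎

## S3 Target payoffs

We now prove Theorem 2. Let $\hat\gamma=\gamma$ in the punitive regime and $\hat\gamma=0$ otherwise. From here on, $y$ is the share of ALLD. If ranks identified strategies perfectly and colors depended on rank alone, the payoffs of G, ALLC, and ALLD would be

$$\begin{aligned}\Pi_G&=bx+(b-c)z-c(1-s)x-\hat\gamma ry-\hat d,\\ \Pi_C&=bx+b(1-s)z-c,\\ \Pi_D&=bx-\hat\beta rz.\end{aligned} \tag{S5}$$

The relevant differences are

$$\begin{aligned}U&=\Pi_G-\Pi_D=(b-c+\hat\beta r)z-c(1-s)x-\hat\gamma ry-\hat d,\\ V&=\Pi_G-\Pi_C=s(bz+cx)+(c-\hat\gamma r)y-\hat d.\end{aligned} \tag{S6}$$

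### S3.1 On the G–ALLC edge

Take $y=0$ and $r=1$, and put $k(z)=c+(b-c)z$. Then $V=0$ when $s$ equals $\bar s(z)=\hat d/k(z)$, which is at most 1 because $\hat d\le c$. In that case G and ALLC both earn

$$W(z)=b-c-bz\bar s(z),$$

and their advantage over ALLD is

$$M(z)=z\big[b+\hat\beta-c/z-b\bar s(z)\big].$$

By Eqs. (6) and (S4), $W(z^*)=b-c-L$ and $M(z^*)=0$. The bracket is strictly increasing, so $M$ is positive and increasing on $(z^*,1]$.

### S3.2 Choice of $s$ and $r$

Choose $z^*<z_1<z_2<\min\{1,z^*+\eta\}$ such that $W>b-c-L-\eta/2$ on $[z_1,z_2]$. Fix $0<\kappa<\min\{\hat d/b,\,M(z_1)/c\}$. Choose a continuous $s_0:[0,1]\to[0,1]$ with

$$s_0=1\text{ on }[0,z_1],\qquad s_0\ge\bar s-\kappa\text{ on }[z_1,z_2],\qquad s_0=\bar s-\kappa\text{ on }[z_2,1].$$

Put $z_{\rm in}=\hat d/(b-c)+\eta$ and $z_-=\min\{z_{\rm in},z_1\}$. Choose $\theta>0$ with

$$2\gamma\theta<\min\{(b-c)\eta,\ (b-c)z_-,\ M(z_1)-c\kappa\}.$$

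Writing $u=y/(\theta\max\{z,z_-\})$, define

$$s=\min\{1,\ s_0(z)+u\},\qquad r=\min\{1,\ \max\{0,2-u\}\}.$$

Note that $ry\le2\theta$. Define two compact subsets of the simplex,

$$\mathcal A=\{y\ge\theta z,\ z\ge z_{\rm in}\},\qquad \mathcal B=\{y\le\theta z,\ z\ge z_-\}.$$

**Lemma S1.** *We have $U>0$ on $\mathcal A\cup\mathcal B$. We have $V>0$ on $\mathcal A$ and on $\mathcal B\cap\{z\le z_1\}$, and $V<0$ on $\{y=0,\ z\ge z_2\}$.*

*Proof.* On $\mathcal A$ and on $\mathcal B\cap\{z\le z_1\}$ we have $s=1$. Hence

$$V\ge k(z)-\hat d-2\gamma\theta\ge(b-c)z_--2\gamma\theta>0,\qquad U\ge(b-c)z-\hat d-2\gamma\theta.$$

The last bound is positive when $z\ge z_{\rm in}$, which covers $\mathcal A$ and $\mathcal B\cap\{z<z_1\}$.

On $\mathcal B\cap\{z\ge z_1\}$ we have $r=1$, $s\ge\bar s-\kappa$, and $x\le1-z$. Therefore $U\ge M(z)-c\kappa-\gamma\theta>0$. Finally, $V=-\kappa k(z)$ when $y=0$ and $z\ge z_2$. ∎

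The functions $s$ and $r$ are now fixed. We next take $\alpha$ small and then $m$ large. Below, $o(1)$ refers to $m\to\infty$ and is uniform over populations and steady states. The symbol $\approx$ means equality up to $C\alpha+o(1)$, where $C$ depends only on $b,c,\beta,\gamma$.

## S4 Reputation dynamics

**Irreducibility.** Suppose that all three ranks occur in the population. The set of possible transitions of a reputation is then the same for every strategy, because both score changes are possible after any action of an active player.

From any reputation, a player can reach one fixed reputation. She is restored to rank 1, spends a term meeting only rank-1 donors while her score falls to $-n$, and then draws green. We take as the norm's reputations those reachable from this one. Every strategy then has an irreducible reputation chain whenever all ranks occur.

**Flows between ranks.** Let $S_{\rm end}$ be the score at the end of a term. In a steady state, the flows per term between ranks $\le i$ and ranks $>i$ must balance. For every strategy and $i=1,2$,

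$$(1-\rho)\Pr(\text{rank}=i,\ S_{\rm end}=n)=\rho\Pr(\text{rank}>i)\le\rho. \tag{S7}$$

Put $\pi=e^{-m/2}$, so that $\pi/\rho\to0$.

**Lemma S2.** *For large $m$, the following hold in every steady state.*

*(a) A term ends at $-n$ with probability at most $\pi$. For an obedient player, the same bound holds for $+n$.*

*(b) A strategy that disobeys with conditional probability at least $\alpha$ in each active round of rank $i\in\{1,2\}$ spends a fraction at most $2\rho$ of its time in that rank.*

*(c) With probability $1-o(1)$,* G *is active in rank 1,* ALLC *has rank 2, and* ALLD *and* ALLP *have rank 3.*

*Proof.* (a) Within a term, the score is a submartingale with steps bounded by 1, and it is a martingale under obedience. The Azuma–Hoeffding inequality gives the bound $e^{-n^2/(2T)}=\pi$.

(b) Until the score freezes, its steps dominate independent steps of mean $2q\alpha$. Since $q\alpha T/n\to\infty$, it reaches a boundary with probability $1-o(1)$. By (a), the term ends at $+n$ with probability $1-o(1)$. Now apply Eq. (S7).

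(c) Every color in use has frequency at least $\alpha$. So (b) applies to ALLC in rank 1, and to ALLD and ALLP in ranks 1 and 2. By (a) and Eq. (S7), G is outside rank 1 with probability at most $\pi/\rho$, and ALLC is in rank 3 with probability at most $\pi/\rho$. In rank 1, G is inactive with probability at most $2\pi$. ∎

Consider a population of G, ALLC, and ALLD. By (c), its rank distribution is $\omega=(z,x,y)+o(1)$. A stored tally $\hat\omega$ is the empirical distribution of $T$ independent draws from $\omega$. The law of large numbers and the uniform continuity of $s$ and $r$ give

$$P_{\rm G}\approx\Pi_G,\qquad P_{\rm ALLC}\approx\Pi_C,\qquad P_{\rm ALLD}\approx\Pi_D,\qquad P_{\rm ALLP}\approx\Pi_D-\gamma. \tag{S8}$$

## S5 Boundary and global dynamics

### S5.1 On the G–ALLC edge

Let $f_z$ be the population with shares $z$ of G and $1-z$ of ALLC.

**Lemma S3.** *For large $m$, each $f_z$ has a unique steady state, and the payoffs $P_\sigma(z)$ are real-analytic on $[0,1]$. For any population $f'$, every steady state of $(1-\varepsilon)f_z+\varepsilon f'$ has payoffs $P_\sigma(z)+O(\varepsilon)$. The implied constant may depend on the norm, but not on $z$ or $f'$.*

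*Proof.* The reputation chains of G and ALLC depend on the population only through the rank distribution $\omega$ and the share $g\in[\alpha,1-\alpha]$ of green players. For both strategies, rank and score are independent of the tallies, and every rank has positive probability.

The rank and score of G do not depend on $(\omega,g)$, and its mean score is zero. Those of ALLC depend only on $g$. The dependence arises in rank 1, where the steps are independent and equal $+1$ with probability $1/2+q(1-g)$.

For a rank-1 term of ALLC, put $a(g)=\Pr(S_{\rm end}\ne n)$ and $e(g)=\mathbb E S_{\rm end}/n$. Both are expectations of functions of $T$ independent draws, bounded by 1 in absolute value. They are therefore polynomials with derivatives $O(T)$. The proof of Lemma S2(b) gives $a(g)\le1/2$.

By Eq. (S7), ALLC has rank 1 with probability

$$\frac{\rho}{1-(1-\rho)a(g)},$$

and the remaining probability is divided between ranks 2 and 3 in a fixed ratio. Its mean $S'/n$ is the displayed probability times $e(g)$. All these quantities have derivatives $O(\rho T)$.

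In $f_z$, both $\omega$ and the population mean of $S'/n$ are thus rational functions of $(z,g)$ with $g$-derivatives $O(\rho T)$. The share of green players that they produce is

$$\Gamma(z,g)=\alpha+\frac\alpha2\Big(1-\frac{\mathbb ES'}{n}\Big)+(1-4\alpha)\Big[\omega_1+\omega_2\big(1-\mathbb E_\omega s(\hat\omega)\big)\Big].$$

The polynomial $\mathbb E_\omega s(\hat\omega)$ has derivatives $O(T)$ in $\omega$. Hence $|\partial_g\Gamma|=O(\rho T^2)=O(1/T)$, which is at most $1/2$ for large $m$.

The map $\Gamma(z,\cdot)$ is therefore a contraction of $[\alpha,1-\alpha]$. Its unique fixed point $g(z)$ is analytic by the implicit function theorem. This determines $\omega$, the residents' reputation distributions, and the overall distribution $\nu$. The stationary distribution of every other strategy is a rational function of $\nu$, by irreducibility. This proves the first assertion.

Now fix the norm. Adding a share $\varepsilon$ of other players perturbs the equations for $\omega$ and $g$ by $O(\varepsilon)$. Hence $g=\Gamma(z,g)+O(\varepsilon)$, and contraction gives $g=g(z)+O(\varepsilon)$. It follows in turn that $\omega$, $\nu$, each $\nu_\sigma$, and each payoff change by $O(\varepsilon)$. Uniformity follows from compactness, as there are finitely many strategies. ∎

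Put $v(z)=P_{\rm G}(z)-P_{\rm ALLC}(z)$. By Lemma S1 and Eq. (S8), $v>0$ on $[z_-,z_1]$ and $v<0$ on $[z_2,1]$. Since $v$ is analytic, its zeros in $[z_-,1]$ form a finite set $Z\subset(z_1,z_2)$. At some $z^\circ\in Z$, it changes sign from positive to negative.

At every $z\in Z$ we have $V=k(z)[s_0(z)-\bar s(z)]\approx0$. Consequently,

$$\bar P\approx\Pi_G\approx\Pi_C\approx W(z),\qquad \Pi_D=W(z)-M(z). \tag{S9}$$

Every such $z$ therefore satisfies both bounds in Theorem 2(i).

### S5.2 Global dynamics

By Eq. (S8) and compactness, the true payoff differences have the signs stated in Lemma S1. They do so with a uniform margin, and also on neighborhoods of the sets concerned. The replicator equation gives

$$\frac{d}{dt}\Big(\frac yz\Big)=-\frac yz\,(P_{\rm G}-P_{\rm ALLD}),\qquad \dot z=z\big[x(P_{\rm G}-P_{\rm ALLC})+y(P_{\rm G}-P_{\rm ALLD})\big].$$

A trajectory with initial $z\ge z_{\rm in}$ starts in $\mathcal A\cup\mathcal B$, where $y/z$ decays exponentially. In $\mathcal A$, $z$ does not decrease, so the trajectory enters $\mathcal B$. It then stays in $\mathcal B$, because $\dot z\ge0$ near $\mathcal B\cap\{z=z_-\}$. Thus $y\to0$.

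If $x>0$, Lemma S3 gives

$$\frac d{dt}\log\frac zx=v\Big(\frac z{x+z}\Big)+O(y).$$

The quantity $\log(z/x)$ is bounded, because $z\ge z_-$ and $v<0$ on $[z_2,1]$. If it did not converge, it would cross some level at which $v\ne0$ infinitely often in both directions. This is impossible once $y$ is small. Its limit must correspond to a zero of $v$. Hence the trajectory converges to $f_z$ for some $z\in Z$.

## S6 Invasion by alternative strategies

Fix $z\in Z$ and the steady state of $f_z$. We show that every strategy other than G and ALLC earns strictly less than $\bar P$. Payoffs before cognitive costs are called *gross*.

Residents respond to a recipient only through her color, and only active rank-1 guards respond at all. Their share $\zeta$ is at least $z^*/2$ for large $m$. Each point of the stored score $S'$ therefore lowers a player's expected receipts over a term by

$$\lambda=\frac{\alpha b\zeta T}{2n}=\frac{\alpha b\zeta m}{2},$$

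which tends to infinity with $m$. Put $K=\max\{c,\gamma\}$, and take $m$ so large that $2q\lambda>K$.

Let $w_i$ be the expected gross payoff per round of an obedient player of rank $i$ with $S'=0$. We average over $\hat\omega$ and take her to be active if $i\le2$. By Eq. (S9),

$$w_1\approx W(z)+\hat d,\qquad w_2\approx W(z),\qquad w_3\approx W(z)-M(z).$$

So $w_1-w_2$ and $w_2-w_3$ are both at least $\Delta=\frac12\min\{\hat d,M(z_1)\}$.

The stored tally shifts a term's expected receipts in rank $i$ by an amount $\chi_i(\hat\omega)$. This has mean zero and satisfies $|\chi_i|\le(b+\beta)T$.

### S6.1 Obedience is strictly optimal

**Lemma S4.** *Every strategy other than* G *has a strictly smaller gross payoff than* G.

*Proof.* Let $h$ be the relative value function of G's irreducible chain (Puterman, 1994, Ch. 8). Thus $h$ at a reputation, plus G's average gross payoff, equals the expected gross payoff of the round plus the expected value of $h$ at the next reputation.

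**Step 1: The loss from demotion.** The stored score and tally affect only the colors of one term. Under obedience, the next stored score has mean zero, and the next tally is independent of rank and score. At the start of a term, averaged over the first color, $h$ therefore has the form

$$H_i-\lambda S'+\chi_i(\hat\omega).$$

Here the $H_i$ are relative values of the chain of ranks. That chain has rewards per term $R_i=T(w_i+o(1))$, by Lemma S2(a).

Let $\pi_+\le\pi$ be the probability that an obedient term in rank 1 or 2 ends at $+n$. Put $\rho'=\rho+(1-\rho)\pi_+\le2\rho$. Subtracting the value equations of adjacent ranks gives

$$\rho'(H_2-H_3)=R_2-R_3,\qquad \rho'(H_1-H_2)=R_1-R_2+(1-\rho)\pi_+(H_2-H_3).$$

Both differences are thus at least $\Delta T/(4\rho)=\Delta T^4/4$. Given any partial tally, the expected loss from demotion when a term ends at $+n$ is

$$\Lambda=(1-\rho)\big[H_i-H_{i+1}+\mathbb E(\chi_i-\chi_{i+1})\big]\ \ge\ T^3$$

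for large $m$.

**Step 2: A lower score is always better.** Consider an active player with score $S$. Compare two copies of her just after the current round, with scores $S-1$ and $S+1$ and all other entries equal. Let both obey from then on, with the same partners and the same fair steps until their scores freeze. Their receipts in the rest of the term agree.

Scores are martingales, so the charge $-\lambda S_{\rm end}$ favors the lower copy by exactly $2\lambda$ in expectation. The only other differences come from demotion and from costs avoided while inactive. There are two cases.

- *The upper copy never reaches $+n$.* Then neither copy is demoted, and the lower copy becomes inactive no later than the upper one. Its costs are no greater.
- *The upper copy reaches $+n$.* At that moment the lower copy is frozen at $-n$ or stands at $n-2$. By the gambler's ruin formula, it goes on to reach $+n$ with probability at most $1-1/n$. It therefore gains at least $\Lambda/n$ from avoided demotion and pays at most $KT$ in additional costs. For large $m$, $\Lambda/n>KT$.

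Hence the lower copy is better off by at least $2\lambda$.

**Step 3: Deviations lose.** For an active player, disobedience raises the probability of the upper score by $q$ and saves at most $K$. It therefore lowers the sum of her current payoff and expected next $h$ by at least $2q\lambda-K>0$. For an inactive player, the action has no effect on her reputation, and refusal is strictly cheapest.

Average these comparisons over the stationary distribution of a strategy $\sigma$. The terms in $h$ cancel. The gross payoff of $\sigma$ equals that of G minus the average loss from disobedience. Every pair of reputations has positive probability, so this loss is positive if $\sigma\ne{\rm G}$. ∎

Lemma S4 excludes every other strategy whose cognitive cost is at least $\hat d$. ALLD and ALLP are excluded by Eqs. (S8) and (S9). Only discriminators in the punitive regime remain.

### S6.2 Discriminators cannot invade punishing guards

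**Lemma S5.** *In the punitive regime, every discriminator has gross payoff at most $w_2+o(1)$.*

*Proof.* An active rank-1 discriminator disobeys whenever her recipient is red. By Lemma S2(b), she spends a fraction at most $2\rho$ of her time in rank 1.

Let $N$ be her expected number of disobedient active rounds per term. By stationarity, $\mathbb ES'=2qN$, so her stored score costs her $2q\lambda N$ per term. In rank 2 she pays $c$ in every round in which she is active and obedient. By Lemma S2(a) and Eq. (S7), she has at most $(\pi+2\rho)T$ inactive rank-2 rounds per term on average.

Her stored tally is independent of her rank in the previous term. By Eq. (S7), that rank differs from her present rank with probability at most $3\rho$. The terms $\chi_i$ therefore contribute only $O(\rho T)$ per term.

Since $w_3<w_2$, her gross payoff per round is at most

$$w_2+(c-2q\lambda)\frac NT+o(1)\ \le\ w_2+o(1).\qquad∎$$

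Since $\bar P\approx w_2$ and a discriminator pays $d>0$, she earns strictly less than $\bar P$.

Every $f_z$ with $z\in Z$ is therefore an equilibrium in which all absent strategies do strictly worse. Together with §S5, this proves Theorem 2(ii).

## S7 Evolutionary stability

Let $f^*=f_{z^\circ}$. Any nearby population can be written as

$$f=(1-\varepsilon)f_z+\varepsilon f',$$

where $f'$ contains neither G nor ALLC, $\varepsilon\ge0$ is small, and $z$ is close to $z^\circ$. Let $P$ be the payoff vector in any steady state of $f$.

By §S6 and Lemma S3, there is a constant $\mu>0$ such that $(f_z-f')\cdot P\ge\mu$ whenever $f$ is close enough to $f^*$. Applying Lemma S3 once more, there is a constant $C'$ such that

$$\begin{aligned}(f^*-f)\cdot P&=(z^\circ-z)(P_{\rm G}-P_{\rm ALLC})+\varepsilon\,(f_z-f')\cdot P\\ &\ge(z^\circ-z)\,v(z)+\varepsilon\big(\mu-C'|z-z^\circ|\big).\end{aligned}$$

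Near $f^*$, the first term is positive unless $z=z^\circ$, and the second is positive unless $\varepsilon=0$. This is Eq. (5). With the bounds from §S5.1, it proves Theorem 2(i). ∎
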